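# On the Limits of Convergent Dynamic Mode Decomposition from Finitely Many Trajectories of a Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast singular Liouville dynamic mode decomposition converges when its $M$ occupation kernels come from non-overlapping segments of finitely many noise-free trajectories of fixed length. The system has dimension $n\ge2$ and is hyperbolic and linear, or polynomially linearizable. The trajectories excite all of its modes. Under Diophantine conditions that hold for almost every matrix, the logarithms of the operator error and of the model error are found up to constant factors. For sinks and sources, the errors decay at stretched exponential rates whose exponents depend on the angle of the spectrum. For saddles with real spectrum, the operator error is $\exp(-\Theta((\log M)^{2/(n-1)}))$. For saddles with a nonreal eigenvalue, neither error tends to zero, and no Diophantine condition is needed. The lower bounds on the model error also hold for occupation kernel regression with any regularization parameter.

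## 1. Introduction

Dynamic mode decomposition (DMD) replaces an operator associated with a dynamical system by a finite-rank operator computed from trajectories. For Koopman operators, the standard convergence theorem holds in the strong operator topology (Korda and Mezić, 2018). Rosenfeld and Kamalapurkar (2023) obtained norm convergence by letting the Liouville operator act between two different Fock spaces. Abudia, Rosenfeld, and Kamalapurkar (2024) developed this idea into singular Liouville DMD (SLDMD). For polynomial vector fields and sufficiently rich data, they showed that the operator converges in norm and that the identified model converges uniformly. They also showed that the model is that of unregularized occupation kernel regression (OKR). These theorems give no rate.

In this paper, matching upper and lower bounds are proved for a basic experiment. Finitely many trajectories are recorded exactly on a fixed time interval, and $M$ non-overlapping segments are cut from them. The system has dimension $n\ge2$, has a hyperbolic equilibrium at the origin, and is diagonal linear in suitable polynomial coordinates. Each trajectory excites every mode.

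The errors are then of the following orders, wherever the cuts are placed. Here $\beta=1-2\theta/\pi$, where $\theta$ is the largest angle between an eigenvalue and the real axis. The first two rows require the Diophantine conditions of Section 3.

| Equilibrium | $-\log$ of the operator error | $-\log$ of the model error |
|---|---|---|
| Sink or source | $(M^\beta\log M)^{1/(n\beta+n-1)}$ | $(M^\beta\log M)^{n/(n\beta+n-1)}$ |
| Saddle with real spectrum | $(\log M)^{2/(n-1)}$ | $(\log M)^{2/(n-1)}\log\log M$ |
| Saddle with a nonreal eigenvalue | no convergence | no convergence |

The table covers almost every linear system. In every row, the Liouville operator has rank-$M$ approximations with error at most $Ce^{-cM^{1/n}}$, and in no row does SLDMD attain this rate. For real saddles with $n\ge4$, SLDMD converges more slowly than every negative power of $M$.

Several earlier results are related. Karvonen and Suzuki (2022) study worst-case errors for analytic kernels in one variable, and observe that in several variables convergence can fail because a polynomial vanishes on the nodes. Under the Diophantine conditions used here, no nonzero polynomial vanishes on a trajectory. Boullé et al. (2026) study when one experiment identifies the coefficients of a system, and Binyamini and Salant (2026) bound the number of zeros of a polynomial along a trajectory. Closest to the present analysis, Coman and Poletsky (2010) and Kadyrov and Lawrence (2016) estimate a polynomial of given degree by its values on an exponential curve. In the present problem, the degree is unrestricted, and the constraints are a Fock norm and the number of measurements.

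The proofs use the doubling inequality of Tijdeman (1971) and a window in the manner of Ingham (1936). Two classical phenomena motivate the lower bounds: the saturation of zeros of discrete extremal polynomials (Rakhmanov, 1996), and the logarithmic rate of polynomial approximation with the weight $e^{-|x|}$ (Freud et al., 1978). The next section recalls the spaces and the algorithm.

## 2. Fock Spaces, Liouville Operators, and Occupation Kernels

Let $F^2_\mu$ be the reproducing kernel Hilbert space of $K_\mu(x,y)=\exp(x^\top y/\mu)$ on $\mathbb R^n$. Complex scalars are allowed, which changes none of the errors considered below. The monomials are orthogonal, with $\|x^\alpha\|_\mu^2=\mu^{|\alpha|}\alpha!$. Every $g\in F^2_\mu$ is entire and satisfies $|g(z)|\le\|g\|_\mu e^{|z|^2/(2\mu)}$ on $\mathbb C^n$.

**Proposition 1.**

(a) If $\mu'<\mu$, then differentiation and multiplication by a fixed polynomial are bounded from $F^2_\mu$ to $F^2_{\mu'}$.

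(b) $\|g_1\cdots g_J\|_{\mu/J}\le\|g_1\|_\mu\cdots\|g_J\|_\mu$.

(c) Given $\mu,\mu'>0$, there is $C$ such that $\|pq\|_{\mu'}\ge e^{-Ck}\|p\|_\mu\|q\|_\mu$ for all $k\ge1$ and all polynomials $p,q$ of degree at most $k$.

**Proof.** Part (a) is due to Rosenfeld and Kamalapurkar (2023). Part (b) is the product theorem of Aronszajn (1950), since $K_{\mu/J}=K_\mu^J$.

For (c), note that $\|x^\alpha\|_\mu=e^{O(k)}k^{|\alpha|/2}$ when $|\alpha|\le2k$. Thus, up to a factor $e^{O(k)}$, the Fock norm of a polynomial $P$ of degree at most $2k$ is the sum of the moduli of the coefficients of $P(\sqrt k\,\cdot)$. Up to another such factor, this sum is the Mahler measure of $P(\sqrt k\,\cdot)$, which is multiplicative (Mahler, 1962). ∎

Fix $0<\mu_r<\mu_d$, and put $H_d=F^2_{\mu_d}$ and $H_r=F^2_{\mu_r}$. For a real polynomial vector field $f$, the Liouville operator $A_f:H_d\to H_r$ is $A_fh=\nabla h\cdot f$.

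Let $\Pi_k$ denote truncation of the Taylor series at degree $k$. Since $A_f$ is bounded into $F^2_{\mu'}$ for $\mu_r<\mu'<\mu_d$,
$$\|(I-\Pi_k)A_f\|\le Ce^{-ck}.\tag{1}$$
This gives the rank-$M$ benchmark $Ce^{-cM^{1/n}}$ mentioned above.

A *segment* is the restriction of a solution $\gamma$ of $\dot x=f(x)$ to an interval $[a,b]$ with $a<b$. Its occupation kernel $r\in H_r$ and its kernel difference $d\in H_d$ are defined by
$$\langle g,r\rangle_{H_r}=\int_a^bg(\gamma(t))\,dt,\qquad \langle h,d\rangle_{H_d}=h(\gamma(b))-h(\gamma(a)).$$
The fundamental theorem of calculus relates the two.

**Proposition 2** (Rosenfeld et al., 2022). For every segment, $A_f^*r=d$.

Given $M$ segments, let $P_r$ and $P_d$ be the orthogonal projections onto the spans of their occupation kernels and kernel differences. SLDMD returns the operator $P_rA_fP_d$ and the model with components $\hat f_j=P_rA_fP_dx_j$. Proposition 2 gives $P_rA_f(I-P_d)=0$, so
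$$P_rA_fP_d=P_rA_f,\qquad \hat f_j=P_rf_j.\tag{2}$$
It also shows that, for $h\in H_d$,
$$h=0\text{ at all endpoints of the segments}\quad\Longrightarrow\quad P_rA_fh=0.\tag{3}$$

Fix a compact set $X\subset\mathbb R^n$ with nonempty interior. The errors to be estimated are
$$\mathcal E_{\rm op}=\|A_f-P_rA_fP_d\|,\qquad \mathcal E_{\rm mod}=\sup_{x\in X}|f(x)-\hat f(x)|.$$

## 3. Linearizable Systems and Small Divisors

### 3.1 The Systems and the Data

The following assumptions are in force throughout.

**(A1)** The dimension is $n\ge2$. There is a polynomial map $w:\mathbb C^n\to\mathbb C^n$ with polynomial inverse such that $w(0)=0$ and $A_fw_j=\lambda_jw_j$, where $\operatorname{Re}\lambda_j\ne0$ for all $j$.

**(A2)** All segments are cut from fixed solutions $\gamma_1,\dots,\gamma_J:[0,T]\to\mathbb R^n$, and $w_j(\gamma_i(0))\ne0$ for all $i,j$.

Assumption (A1) holds for $f(x)=Lx$ when $L$ is hyperbolic and diagonalizable over $\mathbb C$. In general, the $\lambda_j$ are the eigenvalues of the real invertible matrix $Df(0)$. Segments are called *non-overlapping* if those cut from the same $\gamma_i$ have time intervals with disjoint interiors.

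Write $\lambda=(\lambda_1,\dots,\lambda_n)$ and $s_\alpha=\lambda\cdot\alpha$. Along any solution,
$$w^\alpha(\gamma(t))=w^\alpha(\gamma(0))e^{s_\alpha t}.\tag{4}$$
Two Diophantine conditions are used. Each is required for all $m\in\mathbb Z^n\setminus\{0\}$, and the second implies the first.

**(D1)** $|\lambda\cdot m|\ge e^{-C|m|}$ for some constant $C$.

**(D2)** For every $\epsilon>0$, $|\lambda\cdot m|\ge c_\epsilon|m|^{1-n-\epsilon}$ for some $c_\epsilon>0$.

Put $\ell=\log M$. Three cases are considered.

**Case I.** All $\operatorname{Re}\lambda_j$ have the same sign, and (D1) holds. Define
$$\theta=\max_j\arctan\left|\frac{\operatorname{Im}\lambda_j}{\operatorname{Re}\lambda_j}\right|,\qquad\beta=1-\frac{2\theta}\pi,\qquad\kappa=(M^\beta\ell)^{\frac1{n\beta+n-1}},\qquad\chi=\kappa^n.$$

**Case II.** The $\lambda_j$ are real, both signs occur, and (D2) holds. Define
$$\kappa=\ell^{2/(n-1)},\qquad\chi=\kappa\log\kappa.$$

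**Case III.** Both signs occur among the $\operatorname{Re}\lambda_j$, and some $\lambda_j$ is nonreal. Define $\chi=1$.

The positive constants $c,C$ may change from line to line. They never depend on $M$ or on the choice of segments. In Cases I and II, $M$ is assumed sufficiently large. In Case I, $M^c\le\kappa\le M^{1/3}\ell$.

Reversing time changes neither error, so in Case I it is assumed that $\operatorname{Re}\lambda_j>0$. The cone
$$\Sigma=\{\lambda\cdot a:a\in[0,\infty)^n\}$$
is then $\{|\arg s|\le\theta\}$ in Case I, $\mathbb R$ in Case II, and $\mathbb C$ in Case III. By Carathéodory's theorem, each $s\in\Sigma$ equals $\lambda\cdot a$ for some $a\ge0$ with $|a|\le C|s|$.

### 3.2 Products of Small Divisors

For real $\lambda$, let
$$\mathcal B(k,\delta)=\{y\in\mathbb R^n:|y_1|,\dots,|y_{n-1}|\le k,\ |\lambda\cdot y|\le\delta\}.$$

**Proposition 3.**

(a) If a vector $\lambda\in\mathbb C^\nu$ satisfies (D1), then for every integer $k\ge1$,
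$$\prod_{0<|m|_\infty\le k}\left(1+\frac k{|\lambda\cdot m|}\right)\le e^{Ck^\nu}.$$

(b) In Case II, let $k$ be large, $k\le V\le k^{3/2}$, and $\delta=Vk^{1-n}$. Every translate of $\mathcal B(k,\delta)$ contains between $cV$ and $CV$ integer points, and
$$\prod_{m\in\mathcal B(k,\delta)\cap\mathbb Z^n\setminus\{0\}}\left(1+\frac{2\delta}{|\lambda\cdot m|}\right)\le e^{CV}.$$

**Proof.** (a) Fix $m_2,\dots,m_\nu$. The numbers $\lambda\cdot m$ then form an arithmetic progression with difference $\lambda_1$, so the $(j+1)$-th smallest modulus is at least $j|\lambda_1|/2$. The smallest contributes at most $e^{Ck}$ by (D1), or is omitted if $m=0$. The others contribute at most $\prod_{j\le2k}(1+Ck/j)\le e^{Ck}$. There are $(2k+1)^{\nu-1}$ progressions.

(b) The count is proved in the larger range $k^{1/2}\le V\le k^{3/2}$. Put $h=kV^{-1/n}\in[1,k]$ and $\mathcal B_0=\mathcal B(h,h^{1-n})$. Then $\mathcal B:=\mathcal B(k,\delta)=V^{1/n}\mathcal B_0$.

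The body $\mathcal B_0$ has volume $2^n/|\lambda_n|$ and diameter at most $Ch$. By (D2), its first successive minimum with respect to $\mathbb Z^n$ is at least $c_\epsilon h^{-\epsilon}$. Minkowski's second theorem bounds the product of its $n$ successive minima by $2^n/\operatorname{vol}\mathcal B_0$ (Cassels, 1959). The last minimum is therefore at most $C_\epsilon k^{n\epsilon}$.

Hence $\mathbb Z^n$ has a fundamental domain inside $C_\epsilon k^{n\epsilon}\mathcal B_0$. For $\epsilon<1/(2n^2)$ and large $k$, this set lies in $\frac12\mathcal B$. The number of integer points in a translate of $\mathcal B$ is thus between the volumes of $\frac12\mathcal B$ and $\frac32\mathcal B$.

Now order the nonzero integer points of $\mathcal B$ by increasing $|\lambda\cdot m|$. The upper count, applied with smaller values of $V$, shows that the $j$-th point satisfies $|\lambda\cdot m|\ge cjk^{1-n}$ when $j>Ck^{1/2}$. By (D2), each earlier point contributes a factor of at most $k^C$. The product is therefore at most
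$$k^{Ck^{1/2}}\prod_{j\le CV}(1+CV/j)\le e^{CV}.\qquad∎$$

In the following section, these estimates are used to construct functions that satisfy the hypothesis of (3).

## 4. Functions that Vanish at the Endpoints

By (4), pairing $w^\alpha$ with a combination of kernels centered on a trajectory gives a multiple of $E(s_\alpha)$, where
$$E(s)=\sum_lc_le^{st_l}$$
is a finite sum with distinct real frequencies $t_l$.

Put $W(t)=t\log(2+t)$ and fix a constant $C_0$. A nonzero sum $E$ is called *admissible* if
$$\log|E(s_\alpha)|\le C_0W(|\alpha|)\qquad\text{for all }\alpha\in\mathbb N^n\setminus\{0\}.\tag{5}$$
In Cases I and II, it is also required that $E$ have at most $2M$ frequencies, all in $[0,T]$. Write
$$u=\log|E|,\qquad u^*(s,\delta)=\max_{|z-s|\le\delta}u(z).$$

### 4.1 Local Inequalities for Exponential Sums

The first inequality is due to Tijdeman (1971). Its proof is included for completeness.

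**Proposition 4.** If $E$ has at most $2M$ frequencies, all in $[0,T]$, then
$$u^*(s,5\delta)\le u^*(s,\delta)+2M\log5+6T\delta.$$

**Proof.** Translation preserves the frequencies, so let $s=0$. Newton interpolation of $t\mapsto e^{zt}$ at the frequencies gives
$$E(z)=\sum_je^{z\,\cdot}[t_1,\dots,t_{j+1}]\,\Big(\prod_{l\le j}(\partial-t_l)E\Big)(0),$$
where $j<2M$ in every term. The divided difference has modulus at most $|z|^je^{T|z|}/j!$. By Cauchy's estimates, the other factor has modulus at most $j!\,\delta^{-j}e^{T\delta}e^{u^*(0,\delta)}$. Summing for $|z|\le5\delta$ proves the claim. ∎

The second inequality says that an admissible sum is either controlled near a point of $\Sigma$ or much larger nearby.

**Proposition 5.** Let $\nu=n$ in Cases I and II, and $\nu=2$ in Case III. There is $C_1\ge1$ such that the following hold for every admissible $E$, every $s\in\Sigma$, and every large integer $k$.

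(a) With $\delta=C_1k$,
$$u^*(s,\delta)\le\max\{Ck^\nu+CW(|s|+k),\ u^*(s,5\delta)-k^\nu/2\}.$$

(b) In Case II, with $\delta=k^{2-n}$,
$$u^*(s,\delta)\le\max\{CW(|s|+k),\ u^*(s,5\delta)-ck\}.$$

**Proof.** Let $Z$ consist of $D$ distinct points of the disc $|z-s|\le\delta$, and put
$$\Lambda=\max_{z\in Z}\prod_{z'\in Z\setminus\{z\}}\frac{2\delta}{|z-z'|}.$$
Lagrange interpolation, with Hermite's remainder integral on $|z-s|=5\delta$, gives
$$e^{u^*(s,\delta)}\le D\Lambda\max_Z|E|+2^{1-D}e^{u^*(s,5\delta)}.\tag{6}$$

(a) In Case III, number the eigenvalues so that $\lambda_1=\bar\lambda_2$ is nonreal. These two numbers are linearly independent over $\mathbb R$. Thus $(\lambda_1,\dots,\lambda_\nu)$ satisfies (D1) in every case.

Choose $\alpha_0\in\mathbb N^n\setminus\{0\}$ with $|s_{\alpha_0}-s|\le C$ and $|\alpha_0|\le C(1+|s|)$. Let $Z$ consist of the points $s_{\alpha_0+m}$ with $m\in\{0,\dots,k\}^\nu\times\{0\}^{n-\nu}$. These points lie in the disc if $C_1$ is large enough. Here $D=(k+1)^\nu$, and Proposition 3(a) gives $\Lambda\le e^{Ck^\nu}$. Inequalities (5) and (6) yield (a).

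(b) Since the eigenvalues have both signs, some strictly positive vector is orthogonal to $\lambda$. Hence there is $a\in\mathbb R^n$ with $\lambda\cdot a=s$ and $|a|\le C(|s|+k)$ such that $a+\mathcal B(k,\delta)$ lies in the open positive orthant.

Let $Z$ consist of the $s_\alpha$ for integer points $\alpha$ in this translate. Differences of such points lie in $\mathcal B(2k,2\delta)$. Proposition 3(b) gives $ck\le D\le Ck$ and $\Lambda\le e^{Ck}$. Inequalities (5) and (6) yield (b). ∎

### 4.2 Growth of Admissible Sums

Put $R=M/\ell$.

**Proposition 6.** Every admissible sum satisfies $u(0)\le C\chi$. In Cases I and II, it also satisfies
$$u^*(0,t)\le C\kappa^{n-1}t\qquad\text{for }\kappa\le t\le R.\tag{7}$$

**Proof.** *Step 1: Case III.* Let $b(s)=BW(|s|+A)$, and apply Proposition 5(a) with $k=\lceil(|s|+A)^{1/2}\rceil$. For a constant $B$ independent of $A\ge1$, the first term of the maximum is at most $b(s)$. On the disc of radius $5C_1k$ about $s$, the function $b$ varies by at most $Ck\log(2+k)$. Fix $A$ so large that this is always less than $k^2/2$.

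Since $E$ has exponential type, $u-b$ tends to $-\infty$ at infinity and attains its maximum at some point $s$. If $u(s)>b(s)$, Proposition 5(a) gives a point of that disc where $u-b$ is larger, which is impossible. Hence $u(0)\le b(0)$.

*Step 2: a coarse bound in Cases I and II.* Apply Proposition 5(a) with $k=\lceil(AM)^{1/n}\rceil$. If the constant $A$ is large, Proposition 4 shows that the second term of the maximum is less than $u^*(s,\delta)$. Therefore $u\le CM$ on $[0,R]\subset\Sigma$.

The two-constants theorem, in the disc of radius $4R$ slit along $[0,R]$, gives an absolute constant $\vartheta\in(0,1)$ such that
$$u^*(0,2R)\le\vartheta CM+(1-\vartheta)\max\{CM,u^*(0,4R)\}.$$
Proposition 4 gives $u^*(0,4R)\le u^*(0,2R)+CM$. It follows that
$$u^*(0,2R)\le C_2M.\tag{8}$$

*Step 3: a comparison principle.* Let $b$ be continuous on $\mathbb C$ and harmonic off $\Sigma$, with $b\ge C_2M$ on $R\le|s|\le2R$. Suppose that there are $0<\delta\le R/5$ and $\Delta>0$ such that, for all $s\in\Sigma$ with $|s|\le R$,
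$$u(s)\le\max\{b(s),\,u^*(s,5\delta)-\Delta\},\qquad\max_{|z-s|\le5\delta}b(z)<b(s)+\Delta.\tag{9}$$
Then $u\le b$ on $|s|\le2R$.

Indeed, suppose that $u-b$ has a positive maximum on this disc. By (8) and the maximum principle, it is attained at some $s\in\Sigma$ with $|s|<R$. By (9), $u-b$ is larger at a point within $5\delta$ of $s$, which is a contradiction.

*Step 4: Case I.* Put $\rho=1/(1+\beta)=\pi/(2\pi-2\theta)$. The definition of $\kappa$ is equivalent to
$$M(\kappa/R)^\rho=\kappa^n.\tag{10}$$
Let $\omega(z)=\operatorname{Re}\,(-z)^\rho$ off $\Sigma$, using the principal branch, and let $\omega=0$ on $\Sigma$. This function is positive and harmonic off $\Sigma$, and is globally Hölder continuous with exponent $\rho$. Take $k=\lceil A\kappa\rceil$ and
$$b(s)=B_0k^n+M\big(B_1\operatorname{Re}(s/R)+B_2\,\omega(s/R)\big).$$

For $s\in\Sigma$ with $|s|\le R$,
$$W(|s|+k)\le C\ell(|s|+k)\le C\ell\operatorname{Re}s+Ck^n.$$
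For large $B_0$ and $B_1$, the first condition in (9) therefore follows from Proposition 5(a), with $\delta=C_1k$ and $\Delta=k^n/2$. Take also $B_1\cos\theta>C_2$. By compactness, $B_2$ can then be chosen so that $B_1\operatorname{Re}z+B_2\omega(z)\ge C_2$ for $1\le|z|\le2$. None of these constants depends on $A$.

By (10), the variation of $b$ over a distance $5\delta$ is at most
$$CM(k/R)^\rho=C\kappa^n(k/\kappa)^\rho.$$
This is less than $k^n/2$ once $A$ is large. Step 3 now gives
$$u^*(0,t)\le C\kappa^n(t/\kappa)^\rho\qquad\text{for }\kappa\le t\le R.$$
Both assertions follow, since $\rho<1$.

*Step 5: Case II.* Take $k=\lceil A\kappa\rceil$ and $\delta=k^{2-n}$. For real $x$, put
$$b(x)=BW(\min\{|x|,R\}+k),$$
and extend $b$ to both half-planes by the Poisson integral. For $|s|\ge R$, one has $b(s)\ge cBW(R/2)\ge cBM$. A large constant $B$, independent of $A$, thus ensures $b\ge C_2M$ there. By Proposition 5(b), it also ensures the first condition in (9), with $\Delta=ck$.

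On the real line, $|b(x+v)-b(x)|\le C\ell\min\{|v|,R\}$. Integration against the Poisson kernel gives
$$|b(x+\mathrm iy)-b(x)|\le C\ell|y|\log(eR/|y|)\qquad\text{for }0<|y|\le R.$$
Hence, for real $s$ and $1/M\le t\le R$,
$$\max_{|z-s|\le t}|b(z)-b(s)|\le C\ell^2t=C\kappa^{n-1}t.\tag{11}$$
For $t=5\delta$, the right side is $Ck(\kappa/k)^{n-1}$, which is less than $\Delta$ once $A$ is large. Step 3 gives $u(0)\le b(0)\le C\kappa\log\kappa$, and (11) then gives (7). ∎

### 4.3 Construction of the Functions

**Proposition 7.** Fix $\mu>0$ and $\gamma\in\{\gamma_1,\dots,\gamma_J\}$. Let $Q$ be the orthogonal projection of $F^2_\mu$ onto the functions that vanish at all endpoints of the segments cut from $\gamma$.

(a) There is $G$ in the range of $Q$ with $G(0)=1$ and $\|G\|_\mu\le e^{C\chi}$.

(b) In Cases I and II, there is a polynomial $p$ of degree at most $C\kappa$ with $\|p\|_\mu=1$ and $\|p-Qp\|_\mu\le e^{-c\kappa^n}$.

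**Proof.** Rescale the $w_j$ so that $w(\gamma(0))=(1,\dots,1)$. For $\alpha\ne0$, the polynomial $w^\alpha$ has degree at most $C|\alpha|$, and the moduli of its coefficients sum to at most $C^{|\alpha|}$. Choose $C_0$ so that $\|w^\alpha\|_\mu\le e^{C_0W(|\alpha|)}$.

Every $v\in\ker Q$ is a combination of kernels centered at the endpoints. By (4), $\langle w^\alpha,v\rangle=E_v(s_\alpha)$ for an exponential sum $E_v$ whose frequencies are the endpoint times. Moreover, $\langle w^\alpha,1\rangle=w^\alpha(0)=0$ for $\alpha\ne0$. Consequently, $E_v/\eta$ is zero or admissible whenever $\eta>0$ and $v$ is within distance $\eta$ of a constant function.

(a) Put $v=1-Q1$ and $\eta=\|Q1\|_\mu$. Then $E_v(0)=1-\eta^2$. Proposition 6, applied to $E_v/\eta'$ with $\eta'\downarrow\eta$, gives $1-\eta^2\le\eta e^{C\chi}$. Hence $\eta\ge e^{-C\chi}$ after enlarging $C$. The function $G=Q1/\eta^2$ has the required properties.

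(b) Let $k=\lceil A\kappa\rceil$. Since $(k+1)^n>k^n$, there are numbers $p_\alpha$, indexed by $\alpha\in\{0,\dots,k\}^n$, such that
$$\sum_\alpha|p_\alpha|=1,\qquad\sum_\alpha p_\alpha s_\alpha^j=0\quad(0\le j<k^n).$$
Put $p=\sum_\alpha p_\alpha w^\alpha$, and choose $C_3\ge1$ with $|s_\alpha|\le C_3k$ for these indices.

For a unit vector $v\in\ker Q$, one has $\langle p,v\rangle=\sum_\alpha p_\alpha E_v(s_\alpha)$. The Taylor terms of $E_v$ of degree less than $k^n$ cancel in this sum. Cauchy's estimates on $|s|=2C_3k$, together with (7), give
$$|\langle p,v\rangle|\le2^{1-k^n}e^{C\kappa^{n-1}k}\le e^{-k^n/2}$$
for large $A$. Thus $\|p-Qp\|_\mu\le e^{-k^n/2}$.

Each $|p_\alpha|$ is at most the maximum of $|p|$ on the compact set $\{|w_1|=\dots=|w_n|=1\}$. Hence $\|p\|_\mu\ge c(k+1)^{-n}$. Normalizing $p$ proves (b). ∎

## 5. Functions Orthogonal to the Occupation Kernels

The upper bounds rest on a converse to Proposition 7: a function orthogonal to the data has very small coefficients up to degree $c\kappa$.

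**Proposition 8.** In Case I or II, suppose that the $M$ segments are non-overlapping. Let $g=\sum_\alpha a_\alpha w^\alpha\in H_r$ satisfy $\|g\|_{H_r}\le1$ and $P_rg=0$. Then
$$|a_\alpha|\le e^{-c\chi}\quad\text{for }|\alpha|\le c\kappa,\qquad\sup_{z\in\mathbb C^n,\,|z|_\infty\le1}|g(z)|\le e^{-c\kappa\log\kappa}.$$

**Proof.** It suffices to consider real $g$. At least $M/J$ segments are cut from one trajectory $\gamma$. The function $\phi=g\circ\gamma$ has integral zero on each of them, so it has at least $M/J$ distinct zeros in $[0,T]$.

Rescale the $w_j$ so that $w(\gamma(0))=(1,\dots,1)$. This changes $a_\alpha$ by a factor $e^{O(|\alpha|)}$, which does not affect the assertions. Then $\phi(t)=\sum_\alpha a_\alpha e^{s_\alpha t}$ is entire.

Since $w^{-1}$ is polynomial, there is $q\ge2$ such that $\log|g|\le C\max\{1,|w|_\infty\}^q$. Consequently,
$$\log|\phi(t)|\le C\exp\big(q\max\{0,\operatorname{Re}(\lambda_1t),\dots,\operatorname{Re}(\lambda_nt)\}\big).\tag{12}$$
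Cauchy's estimates at radius $|\alpha|^{1/q}$ give $|a_\alpha|\le C^{|\alpha|}|\alpha|^{-|\alpha|/q}$ for $\alpha\ne0$. For each fixed $B\ge1$, therefore,
$$\sum_\alpha|a_\alpha|\le C,\qquad\sum_{|\alpha|>k}|a_\alpha|B^{|\alpha|}\le C_Be^{-c_0k\log k},\tag{13}$$
where $c_0=1/(2q)$. As $w$ is bounded on the unit polydisc and $\chi\ge\kappa\log\kappa$, the second assertion follows from the first and (13). It remains to prove the first.

*Case I.* Put $a=c_1\ell$. If $c_1$ is small, (12) gives $\log|\phi|\le C\kappa$ in the sector $|\arg(a-t)|<\pi\beta/2$. The map $\zeta=(1-t/a)^{1/\beta}$ sends this sector onto the right half-plane. It sends the zeros found above to points $\zeta_l\in[1/2,1]$.

Let $\tau=\kappa^{n-1}$, and let $U$ be the disc with center $-\tau$ and radius $\tau\sin(\pi\beta/4)$. For $t\in U$, one has $|\arg\zeta|\le\pi/4$ and $1\le|\zeta|\le(3\tau/a)^{1/\beta}$. Hence
$$\left|\frac{\zeta-\zeta_l}{\zeta+\zeta_l}\right|^2=1-\frac{4\zeta_l\operatorname{Re}\zeta}{|\zeta+\zeta_l|^2}\le1-c(\ell/\tau)^{1/\beta}.$$
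Division by these Blaschke factors preserves the supremum of a bounded holomorphic function. Since $M(\ell/\tau)^{1/\beta}=\kappa^n$, it follows that $|\phi|\le e^{-c\kappa^n}$ on $U$.

Let $k=\lfloor\eta\kappa\rfloor$, where $\eta\in(0,1)$ is a small constant, and let $\phi_k$ be the part of the series with $\alpha\in\{0,\dots,k\}^n$. On $U$, one has $\operatorname{Re}(\lambda_jt)\le-c\tau$ for every $j$. By (13),
$$\sup_U|\phi_k|\le Ce^{-ck\tau},$$
with constants independent of $\eta$. If $\eta$ is small, the radius of $U$ exceeds $(k+1)^n/k$. Cauchy's estimates then give $|\phi_k^{(j)}(-\tau)|\le k^j\sup_U|\phi_k|$ for $j\le(k+1)^n$.

Fix $\alpha\in\{0,\dots,k\}^n$, and apply to $\phi_k$ the operator
$$\prod_{\alpha'\in\{0,\dots,k\}^n\setminus\{\alpha\}}\frac{\partial_t-s_{\alpha'}}{s_\alpha-s_{\alpha'}},$$
which isolates the term of index $\alpha$. Evaluation at $-\tau$ and Proposition 3(a) give
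$$|a_\alpha|\le C\exp\big(C|\alpha|\tau+Ck^n-ck\tau\big).$$
Here $k^n\le\eta k\tau$. For small $\eta$, and for $|\alpha|$ at most a small multiple of $k$, the right side is at most $e^{-c\kappa^n}$.

*Case II.* Again put $a=c_1\ell$. If $c_1$ is small, (12) gives $\log|\phi|\le CM^{1/2}$ in the strip $|\operatorname{Re}t|<a$. The map $\zeta=e^{\mathrm i\pi t/(2a)}$ sends the strip onto the right half-plane. The zeros go to points with $|\zeta_l|=1$ and $\operatorname{Re}\zeta_l\ge1/2$. For $t=\mathrm iy$,
$$\left|\frac{\zeta-\zeta_l}{\zeta+\bar\zeta_l}\right|^2\le1-\tfrac12e^{-\pi|y|/(2a)}.$$
Put $\tau=a\ell/(2\pi)$, which is a constant multiple of $\kappa^{n-1}$. Division by the Blaschke factors gives
$$\log|\phi(\mathrm iy)|\le CM^{1/2}-cM^{3/4}\le-M^{1/2}\qquad\text{for }|y|\le\tau.\tag{14}$$

For small constants $\epsilon,\eta>0$, put
$$k=\lfloor\eta\kappa\rfloor,\qquad V=\epsilon k\log k,\qquad\delta=Vk^{1-n},\qquad N=\lceil k\log k\rceil,$$
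and define the window
$$\Omega(s)=\left(\frac{\sin(3s/\delta)}{3s/\delta}\right)^{N}\prod_{m\in\mathcal B(k,\delta)\cap\mathbb Z^n\setminus\{0\}}\left(1-\frac{\sin(s/\delta)}{\sin(\lambda\cdot m/\delta)}\right).$$
Each factor is the Fourier transform of a compactly supported measure, so $\Omega(s)=\int e^{\mathrm isy}\,d\sigma(y)$ for a complex measure $\sigma$. By Proposition 3(b), $\sigma$ has total variation at most $e^{CV}$ and is supported in
$$|y|\le(3N+CV)/\delta\le C_\epsilon k^{n-1}.$$

One has $\Omega(0)=1$. If $0<|m|_\infty\le k$, then $\Omega(\lambda\cdot m)=0$ when $|\lambda\cdot m|\le\delta$, and $|\Omega(\lambda\cdot m)|\le3^{-N}e^{CV}$ otherwise. Furthermore,
$$\int\phi(\mathrm iy)e^{-\mathrm is_\alpha y}\,d\sigma(y)=\sum_{\alpha'}a_{\alpha'}\Omega(s_{\alpha'}-s_\alpha).$$
If the support of $\sigma$ lies in $[-\tau,\tau]$, then (13) and (14) give, for $|\alpha|\le k$,
$$|a_\alpha|\le Ce^{CV}\big(e^{-M^{1/2}}+3^{-N}+e^{-c_0k\log k}\big).$$
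First choose $\epsilon$ so small that the right side is at most $e^{-ck\log k}$. Then choose $\eta$ so small that $C_\epsilon k^{n-1}\le\tau$. ∎

## 6. Convergence Rates of the SLDMD Algorithm

The constructions of Section 4 and the estimates of Section 5 combine to give the main result.

**Theorem 1.** Assume (A1) and (A2).

(a) In Cases I and II, there are $c,C>0$ such that, for all sufficiently large $M$ and every choice of $M$ non-overlapping segments,
$$e^{-C\kappa}\le\mathcal E_{\rm op}\le e^{-c\kappa},\qquad e^{-C\chi}\le\mathcal E_{\rm mod}\le e^{-c\chi}.$$
The lower bounds also hold for overlapping segments.

(b) In Case III, there is $c>0$ such that $\mathcal E_{\rm op}\ge c$ and $\mathcal E_{\rm mod}\ge c$ for every $M$ and every choice of segments. This remains true if the segments are cut from the complete trajectories $\gamma_i:\mathbb R\to\mathbb R^n$.

**Proof.** Let $m_0=\deg f$.

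*Upper bounds.* Let $g$ be as in Proposition 8. The inner product $\langle f_j,g\rangle_{H_r}$ depends only on $\Pi_{m_0}g$. Since $w(0)=0$, it is determined by the finitely many $a_\alpha$ with $|\alpha|\le m_0$, and it has modulus at most $Ce^{-c\chi}$. Taking the supremum over $g$ gives $\|(I-P_r)f_j\|_{H_r}\le Ce^{-c\chi}$. By (2), this bounds $\mathcal E_{\rm mod}$.

By the second assertion of Proposition 8, all Taylor coefficients of $g$ in the variable $x$ have modulus at most $e^{-c\kappa\log\kappa}$. If $k$ is the integer part of a small multiple of $\kappa$, then
$$\|\Pi_kg\|_{H_r}\le C^k\sqrt{k!}\,e^{-c\kappa\log\kappa}\le e^{-\kappa}.$$
Together with (1), this gives $|\langle A_fh,g\rangle_{H_r}|\le Ce^{-c\kappa}\|h\|_{H_d}$. By (2), $\mathcal E_{\rm op}\le Ce^{-c\kappa}$. For large $M$, the factors $C$ can be absorbed into the exponents.

*Lower bound for the operator in Cases I and II.* Take $\mu=2J\mu_d$. Let $p_i$ and $Q_i$ be given by Proposition 7(b) for $\gamma_i$, and put $p=\prod_ip_i$ and $G=\prod_iQ_ip_i$. Proposition 1(b) gives
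$$\|G\|_{2\mu_d}\le1,\qquad\|G-p\|_{2\mu_d}\le Je^{-c\kappa^n}.$$
The component $f_1$ is nonzero, so Proposition 1(c) gives $\|f_1p\|_{\mu_r/2}\ge e^{-C\kappa}$. Since $n\ge2$, it follows that $\|f_1G\|_{\mu_r/2}\ge e^{-C\kappa}$.

Both $G$ and $x_1G$ vanish at all endpoints and have norm at most $C$ in $H_d$. By (2) and (3), their images under $A_f$ have norm at most $C\mathcal E_{\rm op}$ in $H_r$. The identity
$$f_1G=A_f(x_1G)-x_1A_fG$$
and Proposition 1(a) give $\|f_1G\|_{\mu_r/2}\le C\mathcal E_{\rm op}$. This proves the bound.

*Lower bound for the model in all three cases.* Now let $G$ be the product of the $J$ functions from Proposition 7(a), again with $\mu=2J\mu_d$. It vanishes at all endpoints, satisfies $G(0)=1$, and has $\|G\|_{2\mu_d}\le e^{C\chi}$.

Let $P$ be the Taylor polynomial of $x_1/G$ of degree $m_0+1$ at the origin. Its coefficients are fixed polynomials in finitely many Taylor coefficients of $G$. Thus $g=A_f(PG)$ satisfies $\|g\|_{H_r}\le e^{C\chi}$.

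By (3), $P_rg=0$. Since $PG=x_1+O(|x|^{m_0+2})$, one also has $\Pi_{m_0}g=f_1$. Therefore
$$\|f_1\|_{H_r}^2=\langle f_1,g\rangle_{H_r}=\langle(I-P_r)f_1,g\rangle_{H_r},$$
and so
$$\|(I-P_r)f_1\|_{H_r}\ge e^{-C\chi}.\tag{15}$$

The set $X$ contains a real cube. Apply the two-constants theorem in each variable, followed by Cauchy's estimates at the origin. This gives $\vartheta\in(0,1)$ such that
$$|\langle v,f_1\rangle_{H_r}|\le C\Big(\sup_X|v|\Big)^\vartheta\|v\|_{H_r}^{1-\vartheta}\qquad\text{for all }v\in H_r.\tag{16}$$
For $v=(I-P_r)f_1$, the left side is $\|v\|_{H_r}^2$, and $\|v\|_{H_r}\le\|f_1\|_{H_r}$. Hence (15) gives $\mathcal E_{\rm mod}\ge e^{-C\chi}$.

In Case III, $\chi=1$, and (15) also bounds $\mathcal E_{\rm op}$ from below, because $f_1=A_fx_1$. Admissibility in this case places no restriction on the number or size of the real frequencies. The constants are therefore independent of $T$, and the argument applies to the complete trajectories. ∎

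In Cases I and II, Proposition 8 also shows that the occupation kernels of successively refined partitions span a dense subspace of $H_r$. The slow rates thus occur for data that meet the density requirement on occupation kernels in Abudia et al. (2024).

Some nonresonance condition is necessary in Theorem 1(a). Suppose that $\lambda\cdot m=0$ for a nonzero integer vector $m$ with positive and negative parts $m^\pm$. For suitable constants $c_i$, the nonzero polynomial $G=\prod_i(w^{m^+}-c_iw^{m^-})$ vanishes on all the trajectories. The identity for $f_1G$ used above then gives $\mathcal E_{\rm op}\ge c$ for every $M$.

## 7. Occupation Kernel Regression

Let $r_1,\dots,r_M$ be the occupation kernels of the segments, and define $Sg=(\langle g,r_i\rangle_{H_r})_{i=1}^M$. The entries of $Sf_j$ are the observed displacements, and $SS^*$ is the Gram matrix. The OKR model with regularization parameter $\varepsilon>0$, as described in Abudia et al. (2024), is
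$$\hat f_j^{\,\varepsilon}=S^*(SS^*+\varepsilon I)^{-1}Sf_j.$$
The following theorem shows that no choice of $\varepsilon$ improves the orders in Theorem 1.

**Theorem 2.** Assume (A1), (A2), and one of Cases I–III, with $M$ sufficiently large in Cases I and II. For every choice of $M$ segments,
$$\inf_{\varepsilon>0}\ \sup_{x\in X}|f(x)-\hat f^{\,\varepsilon}(x)|\ge e^{-C\chi}.$$

**Proof.** The error in the first component is $v=Q_\varepsilon f_1$, where $Q_\varepsilon=\varepsilon(S^*S+\varepsilon I)^{-1}$. Since $\ker S$ is the range of $I-P_r$, one has $I-P_r\le Q_\varepsilon\le I$. Consequently,
$$\langle v,f_1\rangle_{H_r}\ge\|(I-P_r)f_1\|_{H_r}^2,\qquad\|v\|_{H_r}\le\|f_1\|_{H_r}.$$
Inequalities (15) and (16) complete the proof. ∎

## 8. Examples

In each example, the data satisfy (A2) and the segments are non-overlapping.

*Almost every linear system.* Almost every real matrix is hyperbolic and has distinct eigenvalues. Near such a matrix, the map to $\xi=(\operatorname{Re}\lambda_j+\operatorname{Im}\lambda_j)_j\in\mathbb R^n$ is a submersion. Within a ball, the set where $|\xi\cdot m|<|m|^{1-n-\epsilon}$ has measure $O(|m|^{-n-\epsilon})$, which is summable over $m$. Since $|\lambda\cdot m|\ge|\xi\cdot m|/\sqrt2$, the Borel–Cantelli lemma gives (D2), and hence (D1), almost everywhere. Thus almost every matrix falls under one of the three cases. The condition on the initial states excludes only finitely many proper subspaces.

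*The damped oscillator.* For $\ddot x+2\zeta\dot x+x=0$ with $0<\zeta<1$, condition (D1) holds automatically, and $\beta=(2/\pi)\arcsin\zeta$. The exponent $\beta/(2\beta+1)$ of $M$ in $\kappa$ tends to zero with the damping. For $\zeta=1/2$,
$$-\log\mathcal E_{\rm op}\asymp M^{1/5}(\log M)^{3/5},\qquad-\log\mathcal E_{\rm mod}\asymp M^{2/5}(\log M)^{6/5}.$$

*A nonlinear system.* The system $\dot x_1=\lambda_1x_1$, $\dot x_2=\lambda_2(x_2-x_1^2)$ is a standard example in Koopman analysis (Brunton et al., 2016). For nonzero real $\lambda_1,\lambda_2$ with $\lambda_2\ne2\lambda_1$, it satisfies (A1) with
$$w_1=x_1,\qquad w_2=x_2-\frac{\lambda_2}{\lambda_2-2\lambda_1}x_1^2.$$
For $\lambda=(-1,-\sqrt2)$, the operator error is $\exp(-\Theta((M\log M)^{1/3}))$. For $\lambda=(1,-\sqrt2)$, it is $\exp(-\Theta((\log M)^2))$.

*Convergence slower than every power.* Let $f(x)=\operatorname{diag}(1,-\sqrt2,\sqrt3,-\sqrt6)\,x$. For $m\ne0$, the number $\lambda\cdot m$ is a nonzero algebraic integer in a field of degree four, and its conjugates are $O(|m|)$. Hence $|\lambda\cdot m|\ge c|m|^{-3}$, and Case II applies. Both errors tend to zero, and both are $M^{-o(1)}$.

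*No convergence.* Let
$$\dot x_1=\sqrt2\,x_1,\qquad\dot x_2=-x_2-x_3,\qquad\dot x_3=x_2-x_3.$$
This system and all sufficiently close linear systems belong to Case III. Its eigenvalues $\sqrt2$ and $-1\pm\mathrm i$ are rationally independent. By (4), a single segment therefore determines $f$ among all polynomial vector fields. Nevertheless, neither SLDMD nor OKR recovers $f$ from any fixed finite family of trajectories that excite all modes, however long they are and however finely they are cut.

## 9. Conclusion

This paper gives matching upper and lower bounds, up to constants in the exponents, for SLDMD on finitely many trajectories of a polynomially linearizable hyperbolic system. Under the stated Diophantine conditions, the order of convergence is determined by the dimension and by the cone generated by the eigenvalues. A sector or a ray gives a stretched exponential rate, a line gives a rate governed by a power of $\log M$, and the whole plane prevents convergence. Regularization does not improve the order of the model error.

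The lower bounds concern SLDMD and OKR with the exponential dot product kernel, and do not apply to all identification methods. Noise, a growing number of trajectories, a growing observation time in Cases I and II, and general polynomial vector fields are not treated.
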